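\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bar{\alpha}}

\begin{document}

\title{\bf A short derivation of the proximal mapping of the exclusive lasso regularizer and its generalized Jacobian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dual Newton method of Lin, Sun, Toh and Yuan for exclusive lasso models rests on their closed-form expression for the proximal mapping of the squared weighted $\ell_1$-norm, and on their description of its HS-Jacobian. In this paper, we prove the closed form with two identities: a partial sum and a completed square. The proof needs no optimality conditions, no reduction to nonnegative data and no case analysis. The same computation shows that the threshold is a maximum of finitely many linear forms. This gives the structure of the HS-Jacobian and strong semismoothness without any sensitivity theory for quadratic programs. We also show that the HS-Jacobian equals the B-subdifferential away from the origin, and give a direct proof of the error bound used by the method.
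\end{abstract}

\section{Introduction}
\label{sec:intro}
In many feature selection problems the variables come in groups, and a good model keeps a few variables from each group. The exclusive lasso \cite{zhou2010}, or elitist lasso \cite{kowalski2009}, is designed for this purpose. For weights $w\in\R^n_{++}$ and a partition $\mathcal G=\{g_1,\dots,g_l\}$ of $\{1,\dots,n\}$, the model reads
\begin{equation}\label{eq:model}
\min_{x\in\R^n}\Big\{f(x):=h(\mathcal Ax)-\langle c,x\rangle+p(x)\Big\},\qquad
p(x):=\lambda\sum_{i=1}^l\|w_{g_i}\circ x_{g_i}\|_1^2,
\end{equation}
where $h:\R^m\to\R$ is a convex loss, $\mathcal A$ is linear, $c\in\R^n$, $\lambda>0$, and ``$\circ$'' is the entrywise product.

Lin, Sun, Toh and Yuan \cite{lin2019} solve \eqref{eq:model} by a dual Newton based preconditioned proximal point algorithm (PPDNA). Their main theoretical result is a description of $\Prox_{\rho\|w\circ\cdot\|_1^2}$. It consists of a closed form \cite[Propositions 4 and 5]{lin2019} and an explicit HS-Jacobian with respect to which the mapping is strongly semismooth \cite[Theorem 3, Propositions 7 and 8]{lin2019}. This is the result that we reprove.

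The closed form goes back to Kowalski \cite{kowalski2009}, whose derivation has a gap pointed out in \cite{lin2019}. Martins et al.\ \cite{martins2011} also give a sorting algorithm for this mapping. For unit weights, Beck \cite[Lemma 6.70]{beck2017} expresses it through the root of a scalar equation, and general powers of the $\ell_1$-norm are treated in \cite{prater2023}. The proof in \cite{lin2019}, given in more detail in \cite[Propositions 3.1--3.3]{lin2023}, first reduces the problem to a quadratic program (QP) over the nonnegative orthant. It then solves the Karush-Kuhn-Tucker (KKT) system in terms of an unknown threshold, locates that threshold among the sorted data, and compares it with the candidates on either side. Similar steps appear in \cite{gregoratti2021} for the unsquared exclusive norm and in the elementary treatment \cite{wang2013} of the projection onto the simplex. For the Jacobian, \cite{lin2019} relies on the sensitivity results and a pseudo-inverse identity from \cite{han1997,li2018}.

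In this paper, we verify the formula directly, using only the fact that the threshold is defined as a maximum. The individual devices are classical. Clearing denominators in a maximum of ratios is the basic step of fractional programming \cite{dinkelbach1967}. For the simplex, the fact that every subset of coordinates gives a lower bound on the threshold is used by Condat \cite{condat2016}. The exact local linearization in Theorem \ref{thm:jac} is the property that Han and Sun \cite{han1997} established for polyhedral projections. What we add is an argument in which these observations replace the KKT analysis and the QP theory altogether.

Our contributions are the following.
\begin{enumerate}
\item We prove the closed form from two identities, for all positive weights and all real inputs at once.
\item We show that the proximal mapping is linear wherever a given one of finitely many linear forms is maximal. This yields the whole HS-Jacobian and strong semismoothness. It also yields the B-subdifferential, which is not computed in \cite{lin2019,lin2023}.
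\item As a complement, we derive the error bound of \cite[Proposition 2]{lin2019} from the same completed square and Hoffman's inequality.
\end{enumerate}

Section \ref{sec:prox} contains the proof of the main result, Section \ref{sec:eb} treats the error bound, and Section \ref{sec:conclusion} concludes. The general convergence theorems for the proximal point and semismooth Newton methods, which \cite{lin2019} takes from earlier work, are not reproved here.

\vspace{0.3cm}
\noindent\textbf{Notations and preliminaries:} We follow \cite{lin2019} in setting $\sign(0)=1$, $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$. These operations, $|\cdot|$ and inequalities apply to vectors entrywise. For a convex function $q:\R^n\to\R$, the point $\Prox_q(a)$ is the unique minimizer of $\frac12\|\cdot-a\|^2+q$, and $\Prox_q$ is nonexpansive \cite{moreau1965}. We use scalar soft thresholding: for $z\in\R$ and $\nu\ge0$,
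\begin{equation}\label{eq:soft}
\arg\min_{t\in\R}\Big\{\tfrac12(t-z)^2+\nu|t|\Big\}=\sign(z)(|z|-\nu)^+.
\end{equation}
Indeed, up to a constant the objective is $\frac12(|t|-|z|+\nu)^2+(|zt|-zt)$, and the stated point minimizes both terms.

\section{The proximal mapping of $\rho\|w\circ\cdot\|_1^2$ and its generalized Jacobian}
\label{sec:prox}
Since $p$ is separable over the groups, we begin with a single group. Fix $\rho>0$ and $w\in\R^n_{++}$, and write $F:=\Prox_{\rho\|w\circ\cdot\|_1^2}$.

\subsection{The closed form of $\Prox_{\rho\|w\circ\cdot\|_1^2}(\cdot)$}
The following theorem contains \cite[Propositions 4 and 5]{lin2019}.

\begin{theorem}\label{thm:prox}
Given $a\in\R^n$, number the coordinates so that $|a_1|/w_1\ge\dots\ge|a_n|/w_n$, and let
\[
s_i=\sum_{j=1}^iw_j|a_j|,\quad L_i=\sum_{j=1}^iw_j^2,\quad
\alpha_i=\frac{s_i}{1+2\rho L_i},\quad \ba=\max_{1\le i\le n}\alpha_i.
\]
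Then, with $r:=|a|-2\rho\ba w$,
\[
F(a)=\sign(a)\circ r^+\qquad\mbox{and}\qquad\langle w,r^+\rangle=\ba.
\]
\end{theorem}
\begin{proof}
Put $s_0=L_0=\alpha_0=0$, and note that $\ba\ge0$. For $0\le i\le n$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^iw_jr_j-\ba=(1+2\rho L_i)(\alpha_i-\ba).
\end{equation}
Maximize both sides over $i$. The right side gives $0$. The left side gives $\langle w,r^+\rangle-\ba$, because the positive entries of $r$ come first. Hence $x:=\sign(a)\circ r^+$ satisfies $\|w\circ x\|_1=\langle w,r^+\rangle=\ba$. Now for every $y\in\R^n$,
\begin{equation}\label{eq:square}
\begin{split}
\tfrac12\|y-a\|^2+\rho\|w\circ y\|_1^2
={}&\sum_{j=1}^n\Big(\tfrac12(y_j-a_j)^2+2\rho\ba w_j|y_j|\Big)\\
&+\rho\big(\|w\circ y\|_1-\ba\big)^2-\rho\ba^2.
\end{split}
\end{equation}
The point $y=x$ minimizes each summand by \eqref{eq:soft} and makes the square in the last line vanish. Therefore $x=F(a)$.
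\end{proof}

Ties, zero entries and $a=0$ need no separate treatment. The formula costs one sort and $O(n)$ further operations, hence $O(n\log n)$ in total.

\subsection{The Jacobian and the semismoothness of $\Prox_{\rho\|w\circ\cdot\|_1^2}(\cdot)$}
We now repeat the computation \eqref{eq:sum} with arbitrary sign patterns in place of initial segments. For $\theta\in\{-1,0,1\}^n$, let $v_\theta:=\theta\circ w$ and
\[
\ell_\theta(a):=\frac{\langle v_\theta,a\rangle}{1+2\rho\|v_\theta\|^2},\qquad
M_\theta:=\Diag(|\theta|)-\frac{2\rho}{1+2\rho\|v_\theta\|^2}\,v_\theta v_\theta^T.
\]
Thus $M_\theta a=|\theta|\circ a-2\rho\ell_\theta(a)v_\theta$, and $0\preceq M_\theta\preceq I_n$ by the Cauchy-Schwarz inequality. Let $T(a)$ be the set of patterns $\theta$ that maximize $\ell_\theta(a)$, and let
\[
\mathcal M(a):=\{M_\theta\mid\theta\in T(a)\}.
\]

\begin{proposition}\label{prop:pieces}
Let $a$, $\ba$ and $r$ be as in Theorem \ref{thm:prox}. Then $\ba=\max_\theta\ell_\theta(a)$, and $\theta\in T(a)$ if and only if
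\begin{equation}\label{eq:active}
\theta\circ a\ge0\qquad\mbox{and}\qquad|\theta|\circ r=r^+.
\end{equation}
Moreover, $F(a)=M_\theta a$ for every $\theta\in T(a)$.
\end{proposition}
\begin{proof}
For every pattern $\theta$,
\begin{align*}
(1+2\rho\|v_\theta\|^2)(\ell_\theta(a)-\ba)
&=\langle w,\ \theta\circ a-2\rho\ba|\theta|\circ w\rangle-\ba\\
&\le\langle w,|\theta|\circ r\rangle-\ba\ \le\ \langle w,r^+\rangle-\ba=0.
\end{align*}
Both inequalities hold term by term, and \eqref{eq:active} lists their equality cases. Equality is attained by taking $\theta_j=\sign(a_j)$ where $r_j>0$ and $\theta_j=0$ elsewhere. This proves the first two claims. For $\theta\in T(a)$, \eqref{eq:active} gives $|\theta|\circ a=\theta\circ|a|$, and $\theta_j=\sign(a_j)$ wherever $r_j>0$. Hence $M_\theta a=\theta\circ r=\theta\circ r^+=F(a)$.
\end{proof}

To state the result in the terms of \cite{lin2019}, we recall the HS-Jacobian used there. Let $Q=I_n+2\rho ww^T$ and $\Theta=\Diag(\sign(a))$. Let $\hat x$ minimize $\frac12\langle x,Qx\rangle-\langle x,|a|\rangle$ over $x\ge0$, and put $\mu=|a|-Q\hat x$. For an index set $K$, let $I_K$ consist of the rows of $I_n$ indexed by $K$, and let
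\[
P_K=Q^{-1}-Q^{-1}I_K^T(I_KQ^{-1}I_K^T)^{-1}I_KQ^{-1},\qquad P_\emptyset=Q^{-1}.
\]
The HS-Jacobian of \cite[Theorem 3]{lin2019} is
\begin{equation}\label{eq:HS}
\partial_{\rm HS}F(a)=\big\{\Theta P_K\Theta\ \big|\ \supp(\mu)\subseteq K\subseteq\{j\mid\hat x_j=0\}\big\}.
\end{equation}
Semismoothness is recalled in Appendix \ref{app:def}.

\begin{theorem}\label{thm:jac}
(1) Every $a\in\R^n$ has a neighborhood $U$ such that, for all $b\in U$,
\begin{equation}\label{eq:exact}
\mathcal M(b)\subseteq\mathcal M(a),\qquad F(b)-F(a)=M(b-a)\quad\forall M\in\mathcal M(b).
\end{equation}
The mapping $F$ is strongly semismooth with respect to $\mathcal M$.

\noindent(2) We have $\partial_{\rm HS}F(a)\subseteq\mathcal M(a)$, with equality if $a\ne0$. If $\xi$ is the $0$-$1$ indicator vector of the complement of $K$, and $\tilde w=\sign(a)\circ\xi\circ w$, then
\begin{equation}\label{eq:rankone}
\Theta P_K\Theta=M_{\Theta\xi}=\Diag(\xi)-\frac{2\rho}{1+2\rho\tilde w^T\tilde w}\,\tilde w\tilde w^T.
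\end{equation}
The choice $K=\{j\mid\hat x_j=0\}=\{j\mid r_j\le0\}$ always gives an element of $\partial_{\rm HS}F(a)$.
\end{theorem}
\begin{proof}
(1) There are finitely many forms $\ell_\theta$, and one that is not maximal at $a$ is not maximal nearby. So $T(b)\subseteq T(a)$ for all $b$ in a ball $U$ around $a$. By linearity, each $\theta\in T(b)$ is then maximal on the whole segment $[a,b]$, so $F$ coincides with $M_\theta$ on that segment by Proposition \ref{prop:pieces}. This gives \eqref{eq:exact} and the directional differentiability of $F$. By \eqref{eq:exact}, the multifunction $\mathcal M$, whose values are finite and nonempty, is upper semicontinuous, and the remainder in the definition of strong semismoothness is zero on $U$.

(2) For $d\in\R^n$, the vector $z=P_Kd$ vanishes on $K$, and $Qz-d$ vanishes off $K$. Together these say that
\[
z=\xi\circ d-2\rho\langle w,z\rangle v_\xi.
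\]
The inner product with $w$ gives $\langle w,z\rangle=\ell_\xi(d)$. Thus $P_K=M_\xi$, and \eqref{eq:rankone} follows.

On the nonnegative orthant, the objectives defining $\hat x$ and $F(|a|)$ differ by a constant. Theorem \ref{thm:prox} therefore gives $\hat x=r^+$ and $\mu=|a|-r^+-2\rho\ba w=r^-$. The condition on $K$ in \eqref{eq:HS} becomes
\[
\{j\mid r_j<0\}\subseteq K\subseteq\{j\mid r_j\le0\}.
\]
This means $\xi\circ r=r^+$, which by \eqref{eq:active} is equivalent to $\Theta\xi\in T(a)$. Finally, if $a\ne0$, then $\ba>0$, so $r_j<0$ wherever $a_j=0$. By \eqref{eq:active}, every $\theta\in T(a)$ then equals $\Theta|\theta|$, which proves the equality of the two sets.
\end{proof}

Theorem \ref{thm:jac} contains \cite[Theorem 3, Propositions 7 and 8]{lin2019}, subject to the following point about the origin.

\begin{remark}
The identity in \eqref{eq:exact} holds at every $a$ for all $M\in\partial_{\rm HS}F(b)$, since $\partial_{\rm HS}F(b)\subseteq\mathcal M(b)$. However, for $n\ge2$, the convention $\sign(0)=1$ prevents \eqref{eq:HS} from being upper semicontinuous at $0$. The matrices in $\partial_{\rm HS}F(0)$ have nonpositive off-diagonal entries, while at $t(w_1,-w_2,0,\dots,0)$, $t>0$, the only element is $M_{(1,-1,0,\dots,0)}$, whose $(1,2)$ entry is positive. So the value at $0$ has to be enlarged. Any compact set containing $\mathcal M(0)$ will do, because for $b$ close to $a$ this value enters the remainder only when $a=b=0$. This covers the multifunction of \cite[Proposition 3.4]{lin2023}, where $\sign(0)$ ranges over $[-1,1]$. That change has no effect at $a\ne0$, since there $a_j=0$ forces $j\in K$.
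\end{remark}

In \cite{lin2019}, the HS-Jacobian serves as a substitute for the B-subdifferential $\partial_BF(a)$, the set of limits of derivatives $F'(b)$ as $b\to a$ through points of differentiability. The next proposition, which is not needed above, shows that the two agree except at one point. It is in line with the analysis of polyhedral projections under linear independence in \cite{pang1996}. Its proof is in Appendix \ref{app:B}.

\begin{proposition}\label{prop:B}
For every $a\in\R^n$, $\partial_BF(a)=\{M_\theta\mid\theta\in T(a),\ \theta\ne0\}$. In particular, $\partial_BF(a)=\partial_{\rm HS}F(a)$ when $a\ne0$.
\end{proposition}

\subsection{The case of several groups}
For $p$ as in \eqref{eq:model} and $\sigma>0$, the minimization defining $\Prox_{\sigma p}(a)$ splits over the groups. Its block indexed by $g_i$ is given by Theorem \ref{thm:prox} with data $a_{g_i}$, weights $w_{g_i}$ and $\rho=\sigma\lambda$. Consider the block diagonal matrices whose $i$-th block belongs to the corresponding set $\mathcal M(a_{g_i})$. They satisfy \eqref{eq:exact} block by block, so $\Prox_{\sigma p}$ is strongly semismooth with respect to them. They are positive semidefinite and include the matrix used in \cite[Section 4.3]{lin2019}.

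\section{An error bound for the exclusive lasso problem}
\label{sec:eb}
The convergence rate of the PPDNA depends on one further property of the model, an error bound for $\partial f$. In \cite[Propositions 1 and 2]{lin2019} it is obtained from the theory of polyhedral multifunctions and the framework of \cite{zhou2017}. We complete the square as in \eqref{eq:square} and then apply Hoffman's inequality, in the manner of \cite{luo1992,beckshtern2017}. That inequality \cite{hoffman1952} states that if $Z=\{z\mid Bz\le b\}$ is a nonempty polyhedron, then there is a constant $H$ with $\dist(x,Z)\le H\|(Bx-b)^+\|$ for all $x$.

\begin{proposition}\label{prop:eb}
Let $h$ be differentiable and strongly convex on every compact convex set, as the least squares and logistic losses are. Then the solution set $\Omega$ of \eqref{eq:model} is nonempty and compact, and for each $R>0$ there is $\kappa>0$ such that
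\[
\dist(x,\Omega)\le\kappa\dist(0,\partial f(x))\qquad\mbox{whenever }\dist(x,\Omega)\le R.
\]
\end{proposition}
\begin{proof}
The function $h$ has an affine minorant and $p(x)\ge\lambda\|w\circ x\|^2$. So $f$ is coercive, which gives the first claim. Fix $\bar x\in\Omega$, and put $\bar y=\mathcal A\bar x$, $N_i(x)=\|w_{g_i}\circ x_{g_i}\|_1$ and $\beta_i=N_i(\bar x)$. Then $e(x):=f(x)-f(\bar x)=q(x)+\varphi(x)$, where
\begin{align*}
q(x)&=h(\mathcal Ax)-h(\bar y)-\langle\nabla h(\bar y),\mathcal Ax-\bar y\rangle+\lambda\sum_i(N_i(x)-\beta_i)^2,\\
\varphi(x)&=\langle\nabla h(\bar y),\mathcal Ax-\bar y\rangle+2\lambda\sum_i\beta_i(N_i(x)-\beta_i)+\langle c,\bar x-x\rangle.
\end{align*}
Here $0\le q(x)=o(\|x-\bar x\|)$, and $\varphi$ is convex with $\varphi(\bar x)=0$. With $x_t=\bar x+t(x-\bar x)$, we get $\varphi(x)\ge\varphi(x_t)/t\ge-q(x_t)/t\to0$ as $t\downarrow0$. Hence $q$ and $\varphi$ both lie between $0$ and $e$.

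The following estimates are uniform on the compact convex set where $\dist(x,\Omega)\le R$. By $q\le e$ and strong convexity, $\|\mathcal Ax-\bar y\|$ and $|N_i(x)-\beta_i|$ are $O(\sqrt{e(x)})$. Since $0\le\varphi\le e$ and $e$ is bounded, so is $|\langle c,\bar x-x\rangle|$. Now consider the system
\[
\mathcal Az=\bar y,\qquad N_i(z)\le\beta_i\quad(1\le i\le l),\qquad\langle c,\bar x-z\rangle\le0.
\]
It amounts to finitely many linear inequalities, because each $N_i$ is a maximum of finitely many linear forms. It is solved by $\bar x$, and every solution satisfies $f(z)\le f(\bar x)$ and so lies in $\Omega$. Hoffman's inequality therefore gives $\dist(x,\Omega)^2\le\kappa e(x)$ for some $\kappa>0$. By convexity, $e(x)\le\|u\|\dist(x,\Omega)$ for every $u\in\partial f(x)$, and the result follows.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have derived the closed form of the exclusive lasso proximal mapping from the identities \eqref{eq:sum} and \eqref{eq:square}. Writing the threshold as a maximum over sign patterns then gives the linear pieces of the mapping, and with them its HS-Jacobian, its B-subdifferential and its strong semismoothness. Together with the error bound, these are all the properties of the regularizer on which the analysis of the PPDNA in \cite{lin2019} depends.

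\appendix
\section*{Appendices}
\section{Strong semismoothness}
\label{app:def}
We use the same notion as \cite[Definition 1]{lin2019}; see also \cite{qi1993}. Let $G:\R^n\to\R^n$ be locally Lipschitz, and let $\mathcal J:\R^n\rightrightarrows\R^{n\times n}$ be upper semicontinuous with nonempty compact values. Then $G$ is strongly semismooth with respect to $\mathcal J$ if, at every $a$, it is directionally differentiable and
\[
\sup_{M\in\mathcal J(b)}\|G(b)-G(a)-M(b-a)\|=O(\|b-a\|^2)\qquad\mbox{as }b\to a.
\]

\section{Proof of Proposition \ref{prop:B}}
\label{app:B}
Let $\theta\ne0$. At the point $v_\theta$ we have $r_j=(|\theta_j|-2\rho\ba)w_j$, and $\langle w,r^+\rangle=\ba>0$ forces $0<2\rho\ba<1$. Hence \eqref{eq:active} gives $T(v_\theta)=\{\theta\}$, and so $T(d)=\{\theta\}$ for all $d$ in an open neighborhood $D$ of $v_\theta$.

Suppose now that $\theta\in T(b)$. By linearity, $\theta\in T(b+td)$ for all $d\in D$ and $t\ge0$, so $F(b+td)=M_\theta(b+td)$. This has two consequences. First, $F'(b+tv_\theta)=M_\theta$ for $t>0$, and thus $M_\theta\in\partial_BF(b)$. Taking $b=a$ gives one inclusion. Second, if $F'(b)$ exists, then it agrees with $M_\theta$ on the open set $D$, and so equals $M_\theta$.

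Every $T(b)$ contains a nonzero pattern, since $T(0)$ contains all patterns and $0\notin T(b)$ for $b\ne0$. As $T(b)\subseteq T(a)$ for $b$ near $a$, all derivatives near $a$ lie in the finite set $\{M_\theta\mid\theta\in T(a),\ \theta\ne0\}$. This gives the other inclusion. The last assertion follows from Theorem \ref{thm:jac}(2). \qed

\end{document}
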